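# Average-energy games with target sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In an average-energy game, a controller must keep the long-run average of the accumulated weight below a threshold. Such games are memoryless determined and lie in NP ∩ coNP. A regulator, however, is usually asked to hold a level rather than to stay under one.

We study games in which the average-energy, defined as a limit superior, must belong to a *target*: a non-empty finite union of closed bounded intervals with rational endpoints, single points included. Weights are one-dimensional and written in binary, and no bound is imposed on the energy. We classify all targets. If the target is an interval, deciding the winner is EXPSPACE-complete, and doubly-exponential energy and memory suffice for the controller. For every other target, such as {0, 1}, the problem is undecidable. When the controller is the only player, it is NP-complete for every target.

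## 1 Introduction

**Quantitative games.** Controller synthesis under resource constraints is commonly modeled by a game on a weighted graph. The system and its environment build an infinite path, and a payoff function assigns it a number. Usually the system wins when this number is on the right side of a threshold.

**Average-energy games.** The *energy* of a finite path is the sum of its weights. The *average-energy* (AE) of an infinite path is the long-run average of the energies of its prefixes. Bouyer, Markey, Randour, Larsen and Laursen [4] present this payoff as a refinement of mean-payoff and total-payoff, and show that its threshold problem shares their good properties.

We ask whether the system can *place* the average-energy: given a set $T$, can it force the payoff into $T$? For mean-payoff and total-payoff, this is decidable for every finite union of intervals [8]. For average-energy, we show that it is decidable for one interval and already undecidable for two points.

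**Motivating example.** The application behind [4] is a pump that fills an oil accumulator [6]. A high average level wears out the equipment, so [4] minimizes it. If a low average is also undesirable, the specification becomes a set point or a tolerance band. If the plant is rated for two operating regimes, the target is a union of two bands. We leave the capacity unconstrained, as at a design stage where it has yet to be chosen.

| Game objective | 1-player | 2-player | memory for the system |
|---|---|---|---|
| AE below a threshold [4] | in P | in NP ∩ coNP | memoryless |
| AE in an interval target | NP-complete | EXPSPACE-complete | at most doubly exponential |
| AE in any other target | NP-complete | undecidable | infinite in general |

*Table 1: Complexity and two-player memory requirements. The last two rows are proved here, for each fixed target.*

**Contributions.** Throughout, a target is a non-empty finite union of closed bounded intervals with rational endpoints. Table 1 summarizes the results.

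A) Suppose the target is an interval and the system wins. Then it also wins with finite memory and doubly-exponentially bounded energy, with *all* limit points of the average in the interval (Thm. 6).

B) One-player games are NP-complete for every target (Thm. 7). Two-player games are EXPSPACE-complete for every interval target (Thm. 8).

C) Two-player games are undecidable for every target that is not an interval (Thm. 14). At time $n$, an excursion of the energy to a height of order $\sqrt n$ takes negligible time but shifts the average by a constant. We use such shifts to make the running average behave as a real-valued register. Winning may require unbounded energy and infinite memory (Prop. 15).

The absence of energy bounds is essential for C). With both a lower and an upper bound, the expanded graph of [4] reduces the problem to a finite mean-payoff game with a target, which is decidable [8].

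**Related work.** The payoff is due to Thuijsman and Vrieze [13]. Its threshold problem was studied independently in [4] and by Boros et al. [2]. Larsen et al. [11] consider existentially quantified bounds. Bouyer et al. [3] solve the threshold problem with lower-bounded energy and prove undecidability with several weight dimensions. Velner [14] proves undecidability for Boolean combinations of mean-payoff conditions, also in several dimensions. Our undecidability result uses one dimension and one limit average.

Interval objectives were introduced by Hunter and Raskin [8], who do not treat average-energy. Lem. 2 adapts their alternation between two memoryless strategies. Lem. 4 is a variant of [3, Lem. 2], which rests on Walukiewicz's analysis of pushdown games [15]. The energy bound of [3] relies on cycles with a low average being short. This fails once negative energies can offset positive ones, and Lem. 5 takes its place. Our EXPSPACE lower bound starts from the existential countdown games of Jančar et al. [9], and our algorithm sweeps through the counter values as theirs does.

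The undecidability proof uses Minsky's multiplicative encoding of counters [12] and lets the opponent challenge each step, as in weighted timed games [5]. The simulation is restarted forever, as in [14]. Errors that vanish in the limit lead to a reduction from non-halting, as for perturbed machines [1].

## 2 Preliminaries

**Graph games.** A game $G=(S_1,S_2,E,w)$ has a finite set of states $S=S_1\uplus S_2$, edges $E\subseteq S\times S$, and weights $w\colon E\to\mathbb Z$ written in binary. Every state has a successor, and player $\mathcal P_i$ chooses the edge at states of $S_i$. The integer $W\ge1$ bounds the absolute weights. The game is *one-player* if $S_2=\emptyset$.

A *configuration* is a pair $(s,e)\in S\times\mathbb Z$, where $e$ is the *energy*. An edge $(s,s')$ leads from $(s,e)$ to $(s',e+w(s,s'))$. A *play* is an infinite path of configurations. Unless stated otherwise, it starts in $(s_{\rm init},0)$.

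**Payoffs of plays.** The *average* of a play $(s_0,e_0)(s_1,e_1)\dots$ at time $n\ge 1$ is $\frac1n\sum_{i=1}^n e_i$. Its limit superior is the *average-energy* $\overline{AE}$, and its limit inferior is $\underline{AE}$. Neither changes when finitely many initial configurations are deleted.

**Strategies.** A strategy chooses an edge as a function of the history. It is *finite-memory* if a finite automaton reading the states computes it, and *memoryless* if it depends only on the current vertex. We use the following form of memoryless determinacy for mean-payoff games [7].

**Fact 1.** *Consider a finite two-player arena on a vertex set $V$, without dead ends and possibly with parallel edges. Suppose its edge costs are integers of absolute value at most $C$. Then one of the following holds.*

1. *There is $f\colon V\to\{0,\dots,|V|C\}$ such that $\mathrm{cost}(v\to v')+f(v')\le f(v)$ for some edge out of each vertex of $\mathcal P_1$ and for every edge out of each vertex of $\mathcal P_2$.*
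2. *Under some memoryless strategy of $\mathcal P_2$, there is a vertex from which all reachable cycles have positive cost.*

In the first case, $f(v)$ is the largest cost of a finite path from $v$ under an optimal memoryless strategy of the minimizer $\mathcal P_1$. We call any $f\colon V\to\mathbb N$ satisfying these inequalities a *potential*.

**Decision problem.** For a target $T$, we consider the following problem.

**Problem ($AE_T$).** Given a game and an initial state, decide whether $\mathcal P_1$ can force $\overline{AE}\in T$.

Negating the weights and the target exchanges $\overline{AE}$ and $\underline{AE}$, so our classification holds for both.

**Basic gadgets.** Edges with no stated weight have weight $0$. Write a rational $t$ as $r/k$ with integers $r$ and $k\ge2$. A *$t$-loop* is a cycle of length $k$ with weights $r,-r,0,\dots,0$. When entered at energy $e$, it has mean energy $e+t$.

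At the state $\mathsf{zero}$, player $\mathcal P_2$ sends the play either into a $(\min T)$-loop or into a $(\max T)$-loop, where it stays forever. Thus $\mathcal P_1$ wins from $(\mathsf{zero},e)$ if and only if $e=0$.

## 3 Average-Energy with an Interval Target

Let $T=[a,b]$, and let $q\ge1$ be a common denominator of $a$ and $b$. We give each configuration two integer costs, paid on entering it:
$$\kappa_+(s,e)=q(e-b),\qquad \kappa_-(s,e)=q(a-e).$$

**Illustration.** Take two states of $\mathcal P_1$, joined in both directions, with self-loops of weights $1$ and $-1$. Memoryless strategies yield only $0$ and $\pm\infty$. Climbing to height $k$ and returning gives a cycle of mean energy about $k/2$, and its mirror image gives about $-k/2$. By mixing the two, $\mathcal P_1$ attains any rational set point. Long excursions on one side can therefore pay for long excursions on the other. Our main task is to bound how long they need to be.

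### 3.1 Useful properties of winning strategies

**Certificates.** A finite set $D$ of configurations is a *subarena* if every configuration of $\mathcal P_1$ in $D$ has a successor in $D$, and every configuration of $\mathcal P_2$ in $D$ has all its successors in $D$. A *certificate* is a subarena $D$ together with potentials $f_+$ and $f_-$ on $D$ for the costs $\kappa_+$ and $\kappa_-$.

**Lemma 2 (Steering).** *Let $(D,f_+,f_-)$ be a certificate, and let the integer $F$ bound $f_\pm$ and $|\kappa_\pm|$ on $D$. From any configuration of $D$, player $\mathcal P_1$ can stay in $D$ and force $a\le\underline{AE}\le\overline{AE}\le b$, using $|D|(4F+1)$ memory states.*

*Proof.* He stores the current configuration and an integer $z$, initially $0$. If $z>0$, he plays according to $f_+$ and adds $\kappa_+$ of the next configuration to $z$. If $z\le0$, he plays according to $f_-$ and subtracts $\kappa_-$ of the next configuration.

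A maximal stretch with $z>0$ starts with $z\le F$. The inequalities for $f_+$ telescope along it, so $z\le 2F$ throughout. Symmetrically, $z\ge-2F$. At time $n$ we have $\sum_{i=1}^n e_i=z/q+\sum_{i=1}^n t_i$ with each $t_i\in\{a,b\}$. Hence the average is within $2F/(qn)$ of $[a,b]$. ∎

**Excursions and budgets.** We will extract a certificate from any strategy that forces the weaker condition
$$\underline{AE}\le b\quad\text{and}\quad\overline{AE}\ge a.\tag{$*$}$$
Negating the weights and the target preserves $(*)$ and exchanges the two costs. It therefore suffices to treat $\kappa=\kappa_+$.

Let $R=W+\lceil\max(|a|,|b|)\rceil$. The *core* $Z$ consists of the configurations with energy in $[-R,R]$. For $j\ge1$, the *layer* $L_j$ consists of those with energy in $(R+(j-1)W,\,R+jW]$, and $L_{-j}$ is its mirror image. No step skips a layer or the core. Put
$$M=|Z|,\qquad N=|S|W,\qquad K=N2^N,\qquad B=3qR.$$
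Each layer has $N$ elements. We have $|\kappa|\le B$ on $Z$, $\ j\le\kappa\le Bj$ on $L_j$, and $\kappa\le-j$ on $L_{-j}$.

An *excursion* is a path of at least one step that starts and ends in $Z$ and has no inner configuration in $Z$. Its inner configurations are all above the core or all below it.

A *plan* at $p\in Z$ is a strategy of $\mathcal P_1$ that forces a return to $Z$ from $p$, cut off at the first return. By König's lemma, a plan is a finite tree whose branches are excursions. For $X\subseteq Z$, an *$X$-plan* is a plan that starts in $X$ and whose branches all end in $X$.

A *budget* on $X$ is a map $g\colon X\to\mathbb Z$ such that each $p\in X$ has an $X$-plan whose branches $\rho$ all satisfy
$$\kappa(\rho)+g(\mathrm{last}(\rho))\le g(p).$$

**Lemma 3 (Existence of a budget).** *Let $X$ be the set of core configurations from which $\mathcal P_1$ can force $(*)$. There is a budget on $X$.*

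*Proof.* A play satisfying $(*)$ visits $Z$ infinitely often. Moreover, a winning strategy visits $Z$ only in $X$, because $(*)$ does not depend on prefixes. So after each visit to $Z$, a winning strategy prescribes an $X$-plan. In particular, every $p\in X$ has one.

Suppose there is no budget. Enumerate the $X$-plans. For large $k$, consider the finite game on $X$ in which $\mathcal P_1$ picks, among the first $k$ plans, one at the current configuration. Then $\mathcal P_2$ picks a branch, and its cost is paid. A potential for this game would restrict to a budget. By Fact 1, $\mathcal P_2$ can select one branch in each of these plans so that all cycles reachable from some $p_k\in X$ have positive cost.

The set $X$ is finite, and each plan has finitely many branches. A diagonal argument therefore gives $p_*\in X$ and a selected branch in *every* $X$-plan with the following property. In the multigraph $H$ on $X$ whose edges are the selected branches, every cycle reachable from $p_*$ has cost at least $1$.

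Let $\mathcal P_1$ play a winning strategy from $p_*$, and let $\mathcal P_2$ always follow the selected branch. The play is a path in $H$, and it eventually stays in one strongly connected component $H'$. Discard the part before that.

Fix a path between each ordered pair of vertices of $H'$. Every edge of $H'$ closes a cycle with one of these paths, so edge costs in $H'$ are bounded from below. Hence the edges of $H'$ that run below the core have bounded length. On the other edges, each inner configuration costs at least $1$. So there is a constant $C_0\ge0$ such that every prefix $\rho$ of an edge of $H'$ satisfies $\kappa(\rho)\ge|\rho|-C_0$, where $|\rho|$ counts steps of the game.

A simple cycle $\chi$ of $H'$ has at most $M$ edges and cost at least $1$. Thus
$$|\chi|\le\kappa(\chi)+MC_0\le(1+MC_0)\,\kappa(\chi).$$
The first $n$ steps of the play split into simple cycles and at most $M$ further edges or prefixes of edges. Their cost is therefore at least $n/(1+MC_0)-MC_0$. This gives $\underline{AE}>b$, which contradicts $(*)$. ∎

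**Returning to the core.** The next lemma bounds the detour needed to end an excursion in a prescribed set.

**Lemma 4 (Short returns).** *Let $Q\subseteq Z$, $j\geq1$ and $c\in L_j\cup L_{-j}$. Suppose $\mathcal P_1$ can force the play from $c$ to reach $Z$, with the first visit in $Q$. Then he can do so without repeating a configuration, using only layers $L_i$ with $|i|\le j+K$.*

*Proof.* By symmetry, let $c\in L_j$. Let $L_0\subseteq Z$ consist of the configurations with energy in $(R-W,R]$. For $k\ge0$, let $P_k$ be the set of pairs $(c',Q')\in L_1\times2^{L_0}$ such that $\mathcal P_1$ can force a visit to $Q'$ from $c'$ while staying in $L_1\cup\dots\cup L_k$ until then. These sets increase with $k$, starting from $P_0=\emptyset$.

We claim that $P_k=P_{k+1}$ implies $P_{k+1}=P_{k+2}$. Take a finite strategy tree witnessing $(c',Q')\in P_{k+2}$. We show by induction from the leaves that $(c'',Q')\in P_{k+1}$ for each node $c''$ in $L_1$. A child in $Q'$ needs no argument, and a child in $L_1$ is covered by induction. From a child in $L_2$, the tree uses layers $2,\dots,k+2$ to force a visit to some deeper node in $L_1$. By translation and $P_{k+1}=P_k$, layers $2,\dots,k+1$ suffice to reach the same set of configurations. The induction hypothesis applies there, which proves the claim.

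There are only $K$ pairs, so $P_K=\bigcup_kP_k$. Now $\mathcal P_1$ descends from $c$ one layer at a time, each time aiming at the configurations from which he can still achieve his goal. By König's lemma and translation, the descent from $L_i$ needs only layers up to $i+K-1$. An attractor strategy in the resulting finite arena repeats no configuration. ∎

**Shrinking the budget.** Reaching layer $j$ costs on the order of $j^2$. By Lem. 4, coming back also costs at most a fixed multiple of $j^2$. The cost of abandoning an excursion is thus *linear* in the amount already spent. This lets us close any large gap between values of a budget.

**Lemma 5 (Small budgets).** *Let $C=18NK^2B^2$. If a non-empty $X\subseteq Z$ has a budget, then it has a budget $g$ with $\max g-\min g\le(C+1)^M$.*

*Proof.* Choose a budget $g$ that minimizes $\max g-\min g$. Let $v>v'$ be two consecutive values of $g$. Put $\Delta=\max g-v$ and $Q=\{p\in X\mid g(p)\le v'\}$. We show that $v-v'\le C(\Delta+1)$.

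Consider the plan at some $p\in X\setminus Q$. Follow it until, at a configuration above the core, the accumulated cost first exceeds $\Delta+B$. Every branch through this node has total cost greater than $\Delta$, so it ends in $Q$. From this node on, use the strategy of Lem. 4 for $Q$ instead.

If the switch occurs in $L_j$, the branch has already visited $L_1,\dots,L_{j-1}$. Hence $j(j-1)/2\le\Delta+B$, and so $j^2\le4B(\Delta+1)$. A modified branch therefore costs at most
$$(\Delta+B)+N(j+K)\cdot B(j+K)+B\ \le\ \Delta+2B+4NK^2Bj^2\ \le\ C(\Delta+1).$$
An unmodified branch costs at most $\Delta+2B$. So each branch of the new plan is either an old branch that ends outside $Q$, or a branch that ends in $Q$ and costs at most $C(\Delta+1)$.

Suppose $v-v'>C(\Delta+1)$, and increase $g$ by $1$ on $Q$. The result is a budget, witnessed by the new plans outside $Q$ and the old plans on $Q$. This contradicts minimality.

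Consequently, $\Delta+1$ grows by a factor of at most $C+1$ from one value of $g$ to the next. There are at most $M$ values. ∎

We can now state the bounds. Put $\Delta_*=(C+1)^M$ and
$$U=R+W(\Delta_*+B+K),\qquad F=|S|(2U+1)\cdot q(U+R).$$
The logarithms of $U$ and $F$ are polynomial in $|S|$, $R$ and $\log q$. Both numbers are thus at most doubly exponential in the input size.

**Theorem 6.** *For a target $[a,b]$, the following are equivalent.*

1. *$\mathcal P_1$ can force $\overline{AE}\in[a,b]$.*
2. *$\mathcal P_1$ can force $\underline{AE}\le b$ and $\overline{AE}\ge a$.*
3. *Some certificate contains $(s_{\rm init},0)$, has energies in $[-U,U]$, and has potentials bounded by $F$.*
4. *With at most $|S|(2U+1)(4F+1)$ memory states, $\mathcal P_1$ can keep the energy in $[-U,U]$ and force $a\le\underline{AE}\le\overline{AE}\le b$.*

*Proof.* Lem. 2 gives (3)⇒(4), and (4)⇒(1)⇒(2) is immediate.

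Assume (2). The set $X$ of Lem. 3 contains $(s_{\rm init},0)$. By Lem. 5, it has a budget whose values differ by at most $\Delta_*$. In the corresponding plans, every branch costs at most $\Delta_*$, so none goes above layer $\Delta_*+B$.

Whenever a branch enters $L_{-(\Delta_*+B)}$, switch to the strategy of Lem. 4 with $Q=X$. The resulting branches cost at most $-\Delta_*$, so they satisfy the budget inequality. All plans now stay within $[-U,U]$. Do the same for $\kappa_-$, with the same set $X$.

Let $D$ be the set of configurations occurring in these $2|X|$ plans. It is a subarena. From any $c\in D$, player $\mathcal P_1$ can finish a plan containing $c$ and then chain the plans for $\kappa_+$. This keeps the partial sums of $\kappa_+$ bounded from above, which excludes the second case of Fact 1. So $\kappa_+$ has a potential on $D$ bounded by $F$. The same holds for $\kappa_-$, which proves (3). ∎

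### 3.2 One-player games

A single player can choose a component of the target in advance. The interval case therefore settles all targets.

**Theorem 7.** *For every target $T$, the $AE_T$ problem for one-player games is NP-complete. It remains in NP when $T$ is part of the input.*

*Proof.* Guess a component $[a,b]$ of $T$. Call a finite strongly connected set of configurations *good* if it contains a cycle of mean energy at most $b$ and a cycle of mean energy at least $a$. If a good set is reachable, $\mathcal P_1$ wins by Fact 1 and Lem. 2. Conversely, if he wins, Thm. 6 gives an ultimately periodic winning play, and its period forms a good set.

A good set projects into a strongly connected component $H$ of $G$. Guess a reachable one. There are two cases.

Suppose $H$ has both a positive and a negative cycle. Then any of its states lies on closed walks $\chi$ and $\chi'$ of weights $r>0$ and $-r$. The mean energies of $\chi^k\chi'^k$ and $\chi'^k\chi^k$ tend to $+\infty$ and $-\infty$ as $k$ grows. So a good set is reachable.

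Otherwise, by symmetry, assume $H$ has no negative cycle. Let $\varphi(s)$ be the least weight of a path in $H$ from a fixed state to $s$. Call an edge *tight* if $w(s,s')=\varphi(s')-\varphi(s)$. Cycles of weight zero use only tight edges. Hence any good set over $H$ is contained in
$$\{(s,k+\varphi(s))\mid s\in H_0\}$$
for some integer $k$ and some strongly connected component $H_0$ of the tight graph. This set is itself good exactly when $k+\mu\le b$ and $k+\mu'\ge a$. Here $\mu$ and $\mu'$ are the least and greatest means of $\varphi$ on a cycle of $H_0$, which are computable in polynomial time [10].

It remains to find a path to a state of $H_0$ whose weight lies in a given interval. This is in NP: guess the set of edges used, check connectivity, and solve the integer flow constraints for their multiplicities.

For hardness, take a subset-sum instance and multiply its numbers by an integer larger than $\max T-\min T$. The player adds the numbers he selects, subtracts the required sum, and ends in a $(\min T)$-loop. The payoff is in $T$ exactly when the selection is a solution. ∎

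### 3.3 Two-player games

**Algorithm.** A certificate may have doubly-exponential size, but its conditions only relate energies at distance at most $W$. It can therefore be guessed and checked in one sweep.

**Complexity lower bound.** In the countdown games of [9], each state belongs to Eve or Adam, and each rule subtracts a positive binary number from a counter. A move is legal if the counter stays non-negative. Eve wins exactly when a designated state is reached with counter $0$. Deciding whether she wins from a given state for *some* initial counter value is EXPSPACE-complete [9, Thm. 1].

**Theorem 8.** *For every interval target $T$, the $AE_T$ problem for two-player games is EXPSPACE-complete. It remains in EXPSPACE when the interval is part of the input.*

*Proof.* We check Thm. 6(3). For $e=-U,\dots,U$ in turn, guess which configurations of energy $e$ belong to $D$, together with their two potentials. Keep only the last $2W+1$ energy levels, and check each configuration once all its successors are known. This takes space polynomial in $|S|$, $W$ and $\log F$. Savitch's theorem gives membership in EXPSPACE.

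For hardness, add two states of $\mathcal P_1$:

- $\mathsf{nonneg}$ has a self-loop of weight $-1$ and an edge to $\mathsf{zero}$. It is winning exactly at energies $e\ge0$.
- $\mathsf{neg}$ has a self-loop of weight $1$ and an edge of weight $1$ to $\mathsf{zero}$. It is winning exactly at energies $e<0$.

Player $\mathcal P_1$ first chooses the initial counter value on a self-loop of weight $1$. He then plays the countdown game as Eve, with the energy as the counter. The legality of moves is enforced by challenges:

- After a move of Eve, $\mathcal P_2$ may go to $\mathsf{nonneg}$.
- After a move of Adam, $\mathcal P_1$ may go to $\mathsf{neg}$.
- At a state of Adam, $\mathcal P_2$ may claim to be stuck, by subtracting the least decrement of that state and going to $\mathsf{nonneg}$.
- On arrival at the designated state, $\mathcal P_1$ may go to $\mathsf{zero}$.

A state with no rule leads to a sink with a positive self-loop. Each challenge is won by the player who makes it exactly when it is justified. A play without a challenge has infinite average-energy and is lost by $\mathcal P_1$. So $\mathcal P_1$ wins if and only if Eve wins for some initial value. ∎

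## 4 Average-Energy with a Disconnected Target

Fix a target $T$ that is not an interval. Let $a=\min T$, let $[p,b]$ be its highest component, and let $m$ be the largest point of $T$ below $p$. Thus
$$a\le m<p\le b .$$
An initial edge can shift all energies by any integer, so we assume $a\ge1$. Given a two-counter machine, we build a game that $\mathcal P_1$ wins exactly when the machine does not halt.

**Illustration.** Let $T=\{1,2\}$, and let $x$ be the current average. Suppose $\mathcal P_1$ proposes a number $u$, and $\mathcal P_2$ decides whether the average becomes $x+u$ or $x+2u$. These outcomes are $1$ and $2$ respectively only if $x=0$. This gives an equality test on the average.

Now let $\mathcal P_2$ choose between moving to $x+u$ and running that test, or moving to $x+\beta u$ and continuing. Then $\mathcal P_1$ must propose $u=-x$, and the average is multiplied by $1-\beta$.

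Player $\mathcal P_1$ might ignore all this and creep towards $1$ by small steps. To prevent it, we let $\mathcal P_2$ raise the average into the gap between $1$ and $2$. He may do so only after an outcome at which a faithful $\mathcal P_1$ has already reached $2$.

### 4.1 Moving the average

The *peak* of a segment of a play is the largest average along it, including its two ends. Constants in $O(\cdot)$ depend only on the game. The notation $o(1)$ refers to the current time $n$ tending to infinity, uniformly within the stated bounds.

**Jumps.** Let $\alpha_1,\dots,\alpha_k$ be positive rationals and $s_1,\dots,s_k$ be states. Choose an integer $d$ such that each $d\alpha_i$ is an integer at least $2$. The gadget $\mathsf{Jump}[(\alpha_1,s_1),\dots,(\alpha_k,s_k)]$ is entered at energy $0$ and has four stages.

1. $\mathcal P_1$ chooses a self-loop of weight $1$ or $-1$ and repeats it, possibly zero times, to reach a *height* $h\in\mathbb Z$.
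2. $\mathcal P_2$ chooses an *option* $i$.
3. $\mathcal P_1$ repeats, as often as he likes, a cycle of length $d\alpha_i-1$. One of its edges has the weight opposite to that of stage 1, and the others have weight $0$.
4. $\mathcal P_2$ goes either to $s_i$ or to $\mathsf{zero}$.

Player $\mathcal P_1$ loses if he loops forever. If he reaches stage 4 with non-zero energy, $\mathcal P_2$ wins by going to $\mathsf{zero}$. If the energy is $0$, going there loses for $\mathcal P_2$. So we need only consider traversals that reach $s_i$ with energy $0$.

For a jump entered at time $n\ge1$, define its *size* as $u=\mathrm{sgn}(h)\,dh^2/(2n)$. In absolute value, stages 1 and 3 contribute $h^2/2$ and $(d\alpha_i-1)h^2/2$ to the sum of the energies, up to $O(|h|)$. Hence
$$\text{the jump lasts } O(|h|+1) \text{ steps and adds } \alpha_i un+O(|h|) \text{ to the sum of the energies.}\tag{1}$$

**Lemma 9 (Effect of a jump).** *Let a jump of size $u$ be entered with average $x$ and left through option $i$ with average $x'$.*

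- *(a) If $x$ and $u$ are bounded, then $x'=x+\alpha_iu+o(1)$, and the peak is $\max(x,x')+o(1)$. Moreover, $\mathcal P_1$ can realize any prescribed bounded size up to $o(1)$.*
- *(b) If $x$ is bounded, then $x'\to\pm\infty$ as $u\to\pm\infty$, uniformly in $n$.*
- *(c) If $u\le0$, the peak is at most $\max(x,0)$.*

*Proof.* All energies during the jump are zero or have the sign of $h$. So the sum of the energies is monotone, and (c) follows.

For bounded $u$ we have $|h|=O(\sqrt n)$, so the time is multiplied by $1+o(1)$. With (1) and monotonicity, this gives the estimates in (a). A size $u_*$ is realized up to $o(1)$ by $|h|=\lfloor\sqrt{2|u_*|n/d}\rfloor$.

For (b), note that $|h|/n=O(\sqrt{|u|})$. By (1), $x'$ is the quotient of $x+\alpha_iu+O(\sqrt{|u|})$ by a number between $1$ and $O(1+\sqrt{|u|})$. ∎

**Waiting.** Let $t>0$. One iteration of a $t$-loop at energy $0$ replaces the average $x$ by a convex combination of $x$ and $t$, and its peak is at most $\max(x,0)+o(1)$. Under repetition, the average tends to $t$.

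We use two states of $\mathcal P_2$:

- $\mathsf{lift}$ has a $p$-loop and an edge to $\mathsf{rest}$.
- $\mathsf{rest}$ has an $a$-loop and an edge to $\mathsf{start}$.

The initial state is $\mathsf{rest}$. Waiting forever loses for $\mathcal P_2$, since $a,p\in T$. A *round* is the segment between two consecutive visits to $\mathsf{start}$.

### 4.2 The reduction

**Arithmetic gadgets.** Set
$$\tau=\frac{\min(1,p-m)}8,\qquad z_{\max}=\frac{b+2}\tau,\qquad\gamma=10z_{\max},\qquad\eta=\frac\tau\gamma .$$
A number $z$ is represented by the average
$$\langle z\rangle=a-2\tau+\eta z .$$
For $|z|\le5z_{\max}$, this is within $\tau/2$ of $a-2\tau$. The computation therefore takes place just below the target.

For $c\in\{\langle0\rangle,\langle1\rangle\}$, positive rationals $\beta$ and $\lambda$, and a state $s$, define
$$\begin{aligned}
\mathsf{Free}&=\mathsf{Jump}[(1,\mathsf{rest})],\\
\mathsf{Test}(c)&=\mathsf{Jump}[(a-c,\mathsf{rest}),\,(m-c,\mathsf{rest}),\,(p-c,\mathsf{lift}),\,(b-c,\mathsf{lift})],\\
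\mathsf{Move}(c,\beta,s)&=\mathsf{Jump}[(1,\mathsf{Test}(c)),\,(\gamma,\mathsf{Free}),\,(\beta,s)],\\
\mathsf{Mul}(\lambda,s)&=\mathsf{Move}\big(\langle0\rangle,\,2,\,\mathsf{Move}(\langle0\rangle,1+\lambda,s)\big).
\end{aligned}$$
We name the options of a test $a,m,p,b$. From average $c$, a jump of size $1$ lands on $\theta$ under option $\theta$.

The intended size in a move is $c-x$, where $x$ is the current average. The first option checks this size, the second punishes large upward jumps, and the third continues the computation. With the intended sizes, $\mathsf{Mul}(\lambda,s)$ takes $\langle z\rangle$ to $\langle-z\rangle$ and then to $\langle\lambda z\rangle$.

**Simulating the machine.** Consider a deterministic machine with two counters, both initially zero. Each instruction either increments a counter, or tests a counter for zero and decrements it if it is positive, or halts. Whether such a machine halts is undecidable [12].

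After $k$ steps, counter values $r_1,r_2$ are encoded by
$$z=\frac{2^{r_1}3^{r_2}}{5^k}=\Big(\frac25\Big)^{r_1}\Big(\frac35\Big)^{r_2}\Big(\frac15\Big)^{k-r_1-r_2}.$$
Let $\Lambda=\{\frac15,\frac25,\frac35\}$, and let $\Lambda_i=\Lambda\setminus\{\frac{i+1}5\}$ for $i=1,2$.

Each instruction $\ell$ is a state of $\mathcal P_1$. If $\ell_0$ is the first instruction, then $\mathsf{start}$ is the entry of $\mathsf{Move}(\langle1\rangle,1,\ell_0)$. The remaining edges are as follows.

- Every instruction has an edge to $\mathsf{Test}(\langle0\rangle)$. A halting instruction has no other edge.
- An increment of counter $i$ with successor $\ell'$ has an edge to $\mathsf{Mul}(\frac{i+1}5,\ell')$.
- A test of counter $i$, with successor $\ell'$ if zero and $\ell''$ otherwise, has two more edges. The claim "zero" leads to $\mathsf{Mul}(\frac15,\mathsf{Ask}(\Lambda_i,\ell'))$. The claim "positive" leads to $\mathsf{Mul}(\frac1{5(i+1)},\mathsf{Ask}(\Lambda,\ell''))$.
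- At $\mathsf{Ask}(\Lambda',\ell)$, player $\mathcal P_2$ goes either to $\ell$ or to $\mathsf{Check}(\Lambda')$.
- At $\mathsf{Check}(\Lambda')$, player $\mathcal P_1$ goes either to $\mathsf{Test}(\langle1\rangle)$ or to $\mathsf{Mul}(1/\lambda,\mathsf{Check}(\Lambda'))$ for some $\lambda\in\Lambda'$.

The *nominal value* $z$ of a round is $1$ after its first move. Each later move left through its third option multiplies $z$ by $1-\beta$. All moves have $1\le\beta\le6$.

Suppose all earlier claims of the round were true. Then, at $\mathsf{Ask}(\Lambda',\ell)$, the nominal value is a product of elements of $\Lambda'$ exactly when the last claim was true. Indeed, a false "zero" leaves a positive exponent of the prime $i+1$, and a false "positive" leaves the exponent $-1$.

### 4.3 Correctness

**Non-halting machines.** A long faithful simulation drives $z$ towards $0$. Player $\mathcal P_1$ can then pass $\mathsf{Test}(\langle0\rangle)$ with an error that vanishes over the rounds.

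**Lemma 10.** *If the machine does not halt, $\mathcal P_1$ wins.*

*Proof.* For $k\ge2$, consider the following way to play a round. Player $\mathcal P_1$ simulates $k$ steps truthfully and then goes to $\mathsf{Test}(\langle0\rangle)$. If he is sent to $\mathsf{Check}$, he removes the factors of $z$ one at a time and goes to $\mathsf{Test}(\langle1\rangle)$. At current average $x$, he aims for size $c-x$ in $\mathsf{Move}(c,\beta,s)$, size $1$ in a test, and size $a-x$ in $\mathsf{Free}$.

Such a round has at most $4k+2$ jumps. Let $B_0\ge b+1$ bound the energies in the waiting loops. By Lem. 9(a), there is $n_k$ with the following property. If the round starts after time $n_k$ with average in $[0,B_0]$, then all exit averages and peaks of its jumps are within $1/k$ of their ideal values, obtained by dropping the $o(1)$ terms.

Take the $n_k$ strictly increasing. In each round, $\mathcal P_1$ uses the largest $k$ allowed by the current time. Before time $n_2$, he uses height $0$ and ends each round as soon as possible. Every round then starts with average in $[0,B_0]$.

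Unless $\mathcal P_2$ loses by waiting forever or by going to $\mathsf{zero}$, there are infinitely many rounds, and $k\to\infty$. After $k$ simulated steps we have $z\le(3/5)^k$. Hence, up to $o(1)$, the last jump of a round ends at $a$ or $m$ if it leads to $\mathsf{rest}$, and at $p$ or $b$ if it leads to $\mathsf{lift}$.

Late rounds therefore start with average at least $a-o(1)$, so their first move is downward. In their other moves, the ideal size is at most $\eta$. Even the second option then ends below $a-2\tau+\gamma\eta+o(1)<a$. Up to $o(1)$, the peak between the ends of two consecutive last jumps is thus at most the largest of the two end values and the levels of the waiting loops passed.

If $\mathsf{lift}$ is visited infinitely often, this gives $\overline{AE}\in[p,b]$. Otherwise it gives $\overline{AE}\in\{a,m\}$. ∎

**Halting machines.** Player $\mathcal P_2$ must turn every inaccuracy into a margin that does not vanish over the rounds. For $0<\varepsilon\le\tau$, put
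$$\varepsilon'=\frac{(p-m)\,\varepsilon}{8b}\le\frac\tau8,\qquad \mathit{Out}=[m+\varepsilon',\,p-\varepsilon']\cup[b+\varepsilon',\,\infty).$$
The set $\mathit{Out}$ is closed and disjoint from $T$. In the next two lemmas, "late enough" depends only on the game and on $\varepsilon$.

**Lemma 11 (Failed tests).** *Suppose $\mathsf{Test}(c)$ is entered late enough, with average $x\le a+2\tau$ and $|x-c|\ge\varepsilon$. Whatever the height, $\mathcal P_2$ has an option for which one of the following holds.*

- *(T1) The peak is in $\mathit{Out}$.*
- *(T2) The option leads to $\mathsf{lift}$, and the peak is at most $p-\varepsilon'$.*
- *(T3) We have $x<c$, the option leads to $\mathsf{rest}$, and the peak is at most $a-\varepsilon'$.*

*Proof.* Suppose neither option $p$ nor option $b$ satisfies (T1) or (T2). Then both have their peak in $(p-\varepsilon',b+\varepsilon')$. Since $a+2\tau<p-\varepsilon'$, Lem. 9(c) gives $u>0$. So the sum of the energies is non-decreasing during the jump. After option $b$, this sum is positive, and it is at most $(b+1)(n+O(h+1))$.

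By (1), the sum after option $a$ is smaller by $(b-a)un+O(h)$. As $h/n=O(\sqrt u)$, it is negative once $u$ exceeds some constant. In that case all averages under option $a$ are negative, including $x$, and (T3) holds.

Otherwise $u$ is bounded. Since the sum after option $b$ is positive, $x$ is bounded as well. By Lem. 9(a), the peak under option $\theta$ is $\theta+\Phi(\theta)+o(1)$, where
$$\Phi(\theta)=(x-c)+(\theta-c)(u-1).$$
The function $\Phi$ is affine, with $\Phi(c)=x-c$, $\ \Phi(p)\ge-2\varepsilon'$ and $\Phi(b)\le2\varepsilon'$.

Suppose $x\le c-\varepsilon$. Write $a$ as a convex combination of $c$ and $b$. The coefficient of $c$ is $(b-a)/(b-c)\ge(p-m)/b$. Hence $\Phi(a)\le-8\varepsilon'+2\varepsilon'$, and option $a$ satisfies (T3).

Suppose $x\ge c+\varepsilon$. Write $m$ as a convex combination of $c$ and $p$. The coefficient of $c$ is again at least $(p-m)/b$, so $\Phi(m)\ge6\varepsilon'$. Also,
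$$\Phi(m)\le\max(\Phi(c),\Phi(b))\le4\tau\le(p-m)/2 .$$
Hence option $m$ satisfies (T1). ∎

**Lemma 12 (Checked moves).** *Suppose $\mathsf{Move}(c,\beta,s)$ is entered late enough, with average $x\in[0,a+\tau]$. Whatever the height, one of the following holds.*

- *(M1) The second option ends with average at least $b+1$.*
- *(M2) The first option ends with an average $x'\le a+2\tau$ such that $|x'-c|\ge\varepsilon$, and its peak is at most $\max(x,x')+o(1)$.*
- *(M3) The size satisfies $|u-(c-x)|\le2\varepsilon$ and $\gamma u\le b+1+o(1)$.*

*Proof.* Suppose (M1) fails. If $u>0$, then $u$ is bounded by Lem. 9(b), and Lem. 9(a) gives $\gamma u\le b+1+o(1)$. This inequality is trivial for $u\le0$. It implies $u\le\tau/2$.

By Lem. 9(a) or (c), the first option therefore has $x'\le a+2\tau$ and peak at most $\max(x,x')+o(1)$. If (M2) fails too, then $|x'-c|<\varepsilon$. Now $u$ is bounded by Lem. 9(b), and Lem. 9(a) gives (M3). ∎

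**Lemma 13.** *If the machine halts, $\mathcal P_2$ wins.*

*Proof.* At $\mathsf{Ask}$, player $\mathcal P_2$ goes to $\mathsf{Check}$ exactly when the last claim was false.

*Choice of $\varepsilon$.* Ignore the averages for a moment. Consider the sequences of moves that $\mathcal P_1$ can generate in one round if each move is left through its third option. Cut off a sequence before it completes a multiplication begun with $z\ge z_{\max}$.

There are finitely many such sequences. Indeed, the machine halts, a false claim ends the simulation, and each multiplication in $\mathsf{Check}$ increases $z$ by a factor between $5/3$ and $5$. Let $J$ bound their length. Their nominal values satisfy $|z|\le5z_{\max}$. None of these values is $0$, and none occurring at a state $\mathsf{Check}$ is $1$. Let $\zeta>0$ be a lower bound on these distances to $0$ and to $1$.

Put $\Gamma=13\cdot5^J$, and fix $\varepsilon>0$ such that
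$$(\Gamma+1)\varepsilon\le\min(\eta\zeta,\tau/2)\qquad\text{and}\qquad\gamma(\Gamma+2)\varepsilon\le1/2 .$$

*The strategy.* Player $\mathcal P_2$ first repeats the $a$-loop until it is late enough for all the estimates. From then on he plays as follows.

- In a move, he takes the second option if (M1) holds. Otherwise he takes the first option if (M2) holds. Otherwise he takes the third.
- In a test, he takes an option given by Lem. 11.
- At $\mathsf{lift}$, if the test ended by (T2), he repeats the $p$-loop while the average is below $(m+p)/2$. Otherwise he leaves at once.
- At $\mathsf{rest}$, he repeats the $a$-loop while the average is outside $[0,a+\varepsilon']$.

Every round thus starts with an average $x_0\in[0,a+\varepsilon']$.

*Every round ends.* As long as the third option is taken, (M3) holds. The first move then ends within $3\varepsilon$ of $\langle1\rangle$. Each later move multiplies the distance between the average and $\langle z\rangle$ by $|1-\beta|\le5$, and adds at most $2\beta\varepsilon+o(1)\le13\varepsilon$. During the first $J$ moves, the average is therefore within $\Gamma\varepsilon$ of $\langle z\rangle$ after each move. It lies in $[0,a-\tau]$, so Lem. 12 continues to apply.

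A multiplication begun with $z\ge z_{\max}$ is never completed. In its second move, the first part of (M3) would give
$$\gamma u\ge\gamma\eta z_{\max}-\gamma(\Gamma+2)\varepsilon\ge b+3/2,$$
which contradicts the second part. So the round follows one of the finitely many sequences above.

It leaves that sequence by (M1), by (M2), or because $\mathcal P_1$ goes to a test himself. In the last case, $|x-c|\ge\eta\zeta-\Gamma\varepsilon\ge\varepsilon$. Hence Lem. 11 applies to every test that is reached.

*The payoff.* Call a round *low* if it ends by (T3), and *high* otherwise. Before the final test or the jump in (M1), all averages of a round are at most $a+2\tau+o(1)<p-\varepsilon'$.

The peak of a high round is therefore within $o(1)$ of $\mathit{Out}$. For (M1) and (T1) this is immediate. For (T2), the waiting at $\mathsf{lift}$ puts the peak between $(m+p)/2$ and $p-\varepsilon'+o(1)$.

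In a low round, every move ends with average at most $a-\tau$. So the round ends with average at most $a-\varepsilon'$, and its peak is at most $\max(x_0,a-\varepsilon')+o(1)$.

Suppose infinitely many rounds are high. The peaks of low rounds are at most $m+\varepsilon'+o(1)$, so they do not affect the limit superior. Hence $\overline{AE}\in\mathit{Out}\cup\{+\infty\}$. If instead all rounds are eventually low, then $\overline{AE}\le a-\varepsilon'$. In both cases $\overline{AE}\notin T$. ∎

The game is computable from the machine, so Lems. 10 and 13 give the following result. With Thm. 8, it classifies all targets.

**Theorem 14.** *For every target $T$ that is not an interval, the $AE_T$ problem for two-player games is undecidable. More precisely, non-halting of two-counter machines reduces to it.*

### 4.4 Memory requirements

A single jump already shows that Thm. 6 has no analogue for disconnected targets.

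**Proposition 15.** *For every target that is not an interval, there is a two-player game that $\mathcal P_1$ wins, but not with finite memory and not while keeping the energy within fixed bounds.*

*Proof.* Keep $\mathsf{lift}$ and $\mathsf{rest}$, and let $\mathsf{start}$ be the entry of $\mathsf{Jump}[(1,\mathsf{lift})]$. Player $\mathcal P_1$ uses height $0$ until the time is large, and then aims for size $p-x$ at average $x$. Each jump ends at $p+o(1)$, and waiting never raises the average beyond $p+o(1)$. Every play with infinitely many rounds thus has $\overline{AE}=p$, and the other plays are lost by $\mathcal P_2$.

A strategy that bounds the energy uses bounded heights. So does a winning finite-memory strategy, since otherwise it would repeat a self-loop forever. With bounded heights, each jump changes the average by $o(1)$. Let $\mathcal P_2$ repeat the $p$-loop while the average is below $(m+p)/2$, and the $a$-loop while it is above. The average then converges to $(m+p)/2\notin T$. ∎
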